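# THE JOHNSON-LINDENSTRAUSS LEMMA FROM THE VOLUME OF AN ELLIPSOID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $0<\varepsilon<1$, $n\ge 2$, and let $k\ge 8\varepsilon^{-2}\log n$ be an integer. Then any $n$-point set in Euclidean space can be mapped linearly into $R^k$ so that each squared distance is multiplied by a factor strictly between $1-\varepsilon$ and $1+\varepsilon$. This contains the Johnson-Lindenstrauss lemma in the form given by Frankl and Maehara (1990, *Ann. Inst. Statist. Math.*, **42**, 463–474). The proof rests on (1) the fact that ellipsoids of small total volume cannot cover a ball and (2) one $2\times2$ determinant. It uses no special probability distribution, moment generating function or Taylor expansion.

*Key words and phrases:* Johnson-Lindenstrauss lemma, ellipsoid, volume, determinant.

## 1. Introduction

A positive definite quadratic form $Q$ on $R^m$ determines the *ellipsoid*

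$$E(Q)=\{z\in R^m: Q(z)\le 1\}.$$

Write $\det Q$ for the determinant of the matrix of $Q$ in an orthonormal basis. The semi-axes of $E(Q)$ are $\lambda^{-1/2}$, where $\lambda$ runs over the eigenvalues of this matrix. So, with $B$ the unit ball of $R^m$,

$$\operatorname{vol}E(Q)=(\det Q)^{-1/2}\operatorname{vol}B .$$

**THEOREM 1.1.** *Let $Q_1,\dots,Q_M$ be positive definite quadratic forms on $R^m$, each of determinant greater than $M^2$. Then some point $z$ satisfies $Q_i(z)>|z|^2$ for all $i$.*

PROOF. Each $E(Q_i)$ has volume less than $(\operatorname{vol}B)/M$, so some $z\in B$ lies in none of them. For this point, $Q_i(z)>1\ge|z|^2$. □

Volume comparisons of this kind are standard. Ball (1997, Lemma 2.2) bounds the area of a spherical cap by enclosing the cone over it in a small ball. Klartag and Moshe (2026) compare volumes in a space of matrices to prove a polynomial bound in Dvoretzky's theorem.

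The purpose of this note is to derive the Johnson-Lindenstrauss lemma from Theorem 1.1, with a matrix in the role of $z$. The usual proofs show that the image of each unit vector has length close to a value fixed in advance. Here we show only that the image of one unit vector is not much longer than the image of another, and we choose the scale at the end. Both of the required inequalities then come from a single estimate, which is given in Section 2.

## 2. A quadratic form for two directions

**LEMMA 2.1.** *Let $0<\varepsilon<1$ and $d\ge2$, and let $u,v$ be unit vectors in $R^d$, possibly equal. Then the form*

$$q_{uv}(x)=|x|^2-\frac{\varepsilon}{1+\varepsilon}\langle x,u\rangle^2+\frac{\varepsilon}{1-\varepsilon}\langle x,v\rangle^2$$

*is positive definite, and $\det q_{uv}\ge(1-\varepsilon^2)^{-1}$.*

PROOF. Put $a=\varepsilon/(1+\varepsilon)$ and $b=\varepsilon/(1-\varepsilon)$. The form is positive definite because $q_{uv}(x)\ge(1-a)|x|^2$. Take orthonormal coordinates in which $u=(1,0,\dots,0)$ and $v=(c,s,0,\dots,0)$, where $c^2+s^2=1$. The matrix of $q_{uv}$ differs from the identity only in its first $2\times2$ block, so

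$$\det q_{uv}=\begin{vmatrix}1-a+bc^2& bcs\\ bcs&1+bs^2\end{vmatrix}=(1-a)(1+b)+abc^2\ge(1-a)(1+b)=\frac1{1-\varepsilon^2}.\qquad\square$$

## 3. The Johnson-Lindenstrauss lemma

The lemma is due to Johnson and Lindenstrauss (1984). Frankl and Maehara (1988) simplified the proof, and in 1990 they obtained the explicit dimension in Corollary 3.1 below from tail estimates for the beta distribution. The shortest earlier proof known to us is the Gaussian one, which goes back to Indyk and Motwani (1998) and Dasgupta and Gupta (2003). It takes a matrix $A$ with independent normal entries and proceeds as follows:

1. identify the law of $|Au|^2$, for a unit vector $u$, as a chi-square distribution;
2. compute its moment generating function;
3. apply Markov's inequality and optimize its parameter, once for each tail;
4. estimate the resulting exponents by Taylor's formula;
5. sum the failure probabilities.

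In the proof below, Theorem 1.1 takes the place of step 5. Steps 1–4 are replaced by the determinant of Lemma 2.1 and the inequality $1-t\le e^{-t}$.

**THEOREM 3.1.** *Let $0<\varepsilon<1$, and let $n\ge2$ and $k$ be integers with*

$$k\ge 8\varepsilon^{-2}\log n .$$

*Then for every $n$-point set $V\subset R^d$ there is a linear map $f:R^d\to R^k$ such that*

$$1-\varepsilon<\frac{|f(x)-f(y)|^2}{|x-y|^2}<1+\varepsilon\qquad\textit{for all distinct }x,y\in V. \tag{3.1}$$

PROOF. We may assume $d\ge2$. Let $W$ be the set of unit vectors $(x-y)/|x-y|$ with $x,y\in V$ distinct, so that $|W|<n^2$. Regard a $k\times d$ matrix $A$ with rows $x_1,\dots,x_k$ as a point of $R^{kd}$, with $|A|^2=\sum|x_i|^2$. For each pair $(u,v)\in W\times W$ put

$$Q_{uv}(A)=\sum_{i=1}^k q_{uv}(x_i)=|A|^2+\varepsilon\left\{\frac{|Av|^2}{1-\varepsilon}-\frac{|Au|^2}{1+\varepsilon}\right\}.$$

There are fewer than $n^4$ of these forms. By Lemma 2.1 each is positive definite, and

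$$\det Q_{uv}=(\det q_{uv})^k\ge(1-\varepsilon^2)^{-k}\ge e^{k\varepsilon^2}\ge n^8 .$$

Hence Theorem 1.1 gives a matrix $A$ with $Q_{uv}(A)>|A|^2$ for every pair, that is,

$$\frac{|Au|^2}{1+\varepsilon}<\frac{|Av|^2}{1-\varepsilon}\qquad\text{for all }u,v\in W. \tag{3.2}$$

Choose $t$ strictly between the largest left side and the smallest right side of (3.2). Then $t>0$, and $(1-\varepsilon)t<|Aw|^2<(1+\varepsilon)t$ for every $w\in W$. So $f(x)=t^{-1/2}Ax$ satisfies (3.1). □

Since $0<\varepsilon^2/2-\varepsilon^3/3<\varepsilon^2/2$, Theorem 6.1 of Frankl and Maehara (1990) follows at once. (For $n=1$ there is nothing to prove.)

**COROLLARY 3.1.** *If $0<\varepsilon<1$ and $k$ is a positive integer with $k\ge4(\varepsilon^2/2-\varepsilon^3/3)^{-1}\log n$, then every $n$-point set $V$ in Euclidean space has a map $f$ into $R^k$ satisfying* (3.1).

*Remark 1.* The freedom to rescale is familiar (see, e.g., Naor (2018), Section 2). The Gaussian proof also loses its cubic term if the scale is optimized, so what is offered here is the proof rather than the constant. Our scale $t$ depends on $V$ and $A$. Thus the argument proves the existence statement above, but not the distributional variant, in which the normalization is fixed in advance. Nor does it give the sharp order $\varepsilon^{-2}\log(2+\varepsilon^2n)$, which Jain (2026) obtained for $\varepsilon<1/2$, with an unspecified constant, by a much longer argument.

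*Remark 2.* Although it is not needed in the proof, a rhombus explains why two directions are easier to handle than one. For unit vectors $u\ne\pm v$, put $g=A(u+v)$ and $h=A(u-v)$. Then

$$|Au|^2-|Av|^2=\langle g,h\rangle,\qquad |Au|^2+|Av|^2=(|g|^2+|h|^2)/2\ge|g||h| .$$

So (3.2) can fail for this pair only if $\langle g,h\rangle\ge\varepsilon|g||h|$. The diagonals $u+v$ and $u-v$ are perpendicular, so $g$ and $h$ are independent and isotropic when $A$ has independent standard normal entries. For $k\ge2$, the chance of failure is therefore at most the relative area of a cap of angular radius $\alpha=\arccos\varepsilon$ on the unit sphere of $R^k$. Our bound for the relative volume of $E(Q_{uv})$ is $(1-\varepsilon^2)^{k/2}=(\sin\alpha)^k$, which has the same exponential order in $k$ as the cap estimate in Section 3 of Frankl and Maehara (1990).

The closest earlier uses of such comparisons known to us are by Kleinberg (1997), who compares two distances through random projections in nearest neighbor search, and by Durrant and Kabán (2013), who express as the area of a cap the probability that a Gaussian projection reverses the sign of an inner product.
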